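# ORDER-OPTIMAL STEP-SIZE LIMITS FOR THE HYPERSLAB-BASED ADAPTIVE PROJECTED SUBGRADIENT METHOD WITH IID REGRESSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines, up to absolute constants, the largest fixed step-size that the hyperslab-based adaptive projected subgradient method tolerates for all iid regressors whose normalized covariance has eigenvalues in $(0,\lambda]$. With $q$ equally weighted hyperslabs, the limit has order $\min\{q,\log(e/\lambda)\}$. With the best fixed weights, its order is the square of this number. Below the limit, the filter is mean-square stable in every dimension. Above it, we construct planar regressors for which a large initial error grows exponentially with high probability. For small $\lambda$, the range $2/\lambda$ suggested by earlier mean analysis therefore cannot be guaranteed by any window or fixed weights.

***Index Terms*—** Adaptive filters, data-reusing algorithms, step-size bounds, mean-square stability, random matrix products

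## 1. INTRODUCTION

The hyperslab-based adaptive projected subgradient method (H-APSM) [1–3] updates its estimate by averaging projections onto the hyperslabs defined by the $q$ latest measurements. It has been studied by deterministic arguments [1], under bounded random noise [4], and, by Wee, Yamagishi and Yamada [5], with the energy-conservation tools of [6, 7]. The mean analysis in [5] arrives at the condition $\mu<2/\lambda_{\max}(\boldsymbol P)$, where $\boldsymbol P$ is the covariance of the normalized regressors. It then retains the simpler range $\mu<2$ and concludes that the weights play no role in mean stability. For a long filter the two ranges can be far apart, so it is natural to ask how much of the larger one is usable.

If $q$ fresh measurements are drawn at every iteration, essentially all of it is usable for large $q$. The theory of averaged Kaczmarz methods [8–10] gives mean-square stability for $\mu<2/(\lambda_{\max}(\boldsymbol P)+1/q)$. These are the closest results known to us, but they need independent windows, whereas consecutive windows of the H-APSM share $q-1$ measurements. Guarantees for repeated gradient steps on a batch [11] restrict the step-size by the worst-case curvature, which here keeps it bounded. It is also known that dependence between regressors can shrink a stability region [12], and that moments and sample paths of an adaptive filter can behave differently [13].

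We answer the question, up to absolute constants, for independent and identically distributed (iid) regressors, a fixed step-size and fixed weights. In the worst case over $\lambda_{\max}(\boldsymbol P)\le\lambda$, the limit has order $\min\{q,\log(e/\lambda)\}$ for equal weights and order $\min\{q,\log(e/\lambda)\}^2$ for the best weights (Theorem 4). Our counterexamples diverge along sample paths, so asking only for boundedness in probability does not change these orders.

Three ideas are borrowed. The quadratic gain from Chebyshev-type polynomials is familiar from stabilized Runge–Kutta methods [14], and Chebyshev step-size schedules for block Kaczmarz methods appear in [9]; here the polynomial prescribes weights by the age of a measurement. The sensitivity of weakly coupled $2\times2$ random products to rare bursts goes back to Derrida and Hilhorst [15]. Bounding a growth rate from below by subharmonicity is due to Herman [16].

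## 2. PRELIMINARIES

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|Z\|_{L^2}:=(\mathbb E\|Z\|^2)^{1/2}$, and $\boldsymbol e_k$ for the coordinate vectors. Logarithms are natural, $\log_+:=\max\{\log,0\}$, and $\mathrm{KL}(\theta\|\nu)$ is the relative entropy between Bernoulli laws. Constants in $O(\cdot)$ are absolute.

We use three classical inequalities for a real polynomial $g$ of degree at most $n$ [17].

- (Markov) $|g'(0)|\le2n^2\max_{[0,1]}|g|$.
- (Chebyshev) $|g(-1)|\le6^n\max_{[0,1]}|g|$.
- (Remez) $|g(-1)|\le16^n\sup_E|g|$ for every $E\subset[-1,1]$ of measure at least $1/2$.

### 2.2. Data Model

The measurements are
$$d(i)=\boldsymbol u_i^{\mathsf T}\boldsymbol h^\circ+v(i),\tag{1}$$
where the regressors $\boldsymbol u_i\in\mathbb R^M$, $i\ge0$, are iid and $\boldsymbol u_i=\boldsymbol0$ for $i<0$. The noise $\{v(i)\}_{i\in\mathbb Z}$ is iid, has zero mean and finite variance, and is independent of the regressors. Given a regularization parameter $\varepsilon>0$, put
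$$\boldsymbol x_i:=\frac{\boldsymbol u_i}{\sqrt{\varepsilon+\|\boldsymbol u_i\|^2}},\qquad \boldsymbol X_i:=\boldsymbol x_i\boldsymbol x_i^{\mathsf T},\qquad \boldsymbol P:=\mathbb E\boldsymbol X_0 .$$
The map $\boldsymbol u_i\mapsto\boldsymbol x_i$ is a bijection onto the open unit ball, so a regressor law may be specified through $\boldsymbol x_i$.

For $\lambda\in(0,1)$, let $\mathcal C_\lambda$ be the class of all regressor laws, in all dimensions, with $\boldsymbol 0\prec\boldsymbol P\preceq\lambda\boldsymbol I$. We set $L:=\log(e/\lambda)$.

### 2.3. The Algorithm

Fix a hyperslab half-width $\rho\ge0$, a step-size $\mu>0$, and weights $\omega_0,\dots,\omega_{q-1}\ge0$ with sum one. The weight $\omega_k$ is given to the measurement of age $k$. Let $a_k:=\mu\omega_k$ and $\mathcal J_i:=\{i-q+1,\dots,i\}$, and let $f_\rho$ denote clipping to $[-\rho,\rho]$. Starting from a deterministic $\boldsymbol h_{-1}$, the regularized H-APSM [5] computes
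$$\boldsymbol h_i=\boldsymbol h_{i-1}+\sum_{j\in\mathcal J_i}a_{i-j}\frac{e_j(i)-f_\rho(e_j(i))}{\varepsilon+\|\boldsymbol u_j\|^2}\boldsymbol u_j,\qquad e_j(i):=d(j)-\boldsymbol u_j^{\mathsf T}\boldsymbol h_{i-1}.\tag{2}$$
The weight error $\widetilde{\boldsymbol h}_i:=\boldsymbol h^\circ-\boldsymbol h_i$ then obeys
$$\widetilde{\boldsymbol h}_i=\boldsymbol A_i\widetilde{\boldsymbol h}_{i-1}+\boldsymbol b_i,\qquad \boldsymbol A_i:=\boldsymbol I-\boldsymbol Y_i,\qquad \boldsymbol Y_i:=\sum_{j\in\mathcal J_i}a_{i-j}\boldsymbol X_j.\tag{3}$$
Here $\boldsymbol b_i$ collects the noise and clipping terms, and
$$\|\boldsymbol b_i\|\le\bar b_i:=\frac1{2\sqrt\varepsilon}\sum_ka_k(\rho+|v(i-k)|).$$
The sequence $\{\bar b_i\}$ is stationary, square integrable and independent of the regressors.

We call the filter *mean-square stable* if $\sup_i\mathbb E\|\widetilde{\boldsymbol h}_i\|^2<\infty$ for every initial condition. We call it *divergent* if the probability of $\liminf_i i^{-1}\log\|\widetilde{\boldsymbol h}_i\|>0$ can be made arbitrarily close to one by the choice of initial condition.

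## 3. PERFORMANCE ANALYSIS

The analysis involves three quantities:
$$p(s):=\prod_k(1-a_ks),\qquad G:=p(-1),\qquad N:=\sum_k\min\{a_k,1\}.$$
An isolated regressor with $\|\boldsymbol x\|^2=s$ multiplies the error along $\boldsymbol x$ by $p(s)$ as it passes through the window. Note that $p'(0)=-\mu$ and $G\ge1+\mu$.

### 3.1. Divergence

Let $W_\theta:=\sum_ka_k\xi_k$, where the $\xi_k$ are iid Bernoulli($\theta$). Suppose that for some $s,\theta\in(0,1)$ and $\nu\in(0,\lambda]$,
$$\gamma:=\mathbb E\log|1-sW_\theta|>2\,\mathrm{KL}(\theta\|\nu).\tag{4}$$
We construct a law in $\mathcal C_\lambda$ for which the filter is divergent. Since $\gamma>0$, we have $\mu>2$, and no possible value of $1-sW_\theta$ is zero.

**Bursts.** For a string $\xi\in\{0,1\}^n$, extended by zeros, define its gain
$$\kappa(\xi):=\prod_i\Big(1-s\sum_ka_k\xi_{i-k}\Big).$$
Under Bernoulli($\theta$) sampling, the law of large numbers gives $n^{-1}\log|\kappa|\to\gamma$ in probability. Likewise, $n^{-1}$ times the log-likelihood ratio against Bernoulli($\nu$) sampling tends to $\mathrm{KL}:=\mathrm{KL}(\theta\|\nu)$. Hence, for every $\eta>0$ and all large $n$,
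$$\mathbb P_\nu\big(|\kappa|\ge e^{(\gamma-\eta)n}\big)\ge\tfrac12e^{-(\mathrm{KL}+\eta)n}.\tag{5}$$
Fix $\eta,\tau>0$ so small that $s\nu+2\tau\le\lambda$ and
$$\mathrm{KL}+\eta-\log(1-2\tau)<\gamma/2-\eta.\tag{6}$$

**The law.** For $t\in(0,1)$, let $\boldsymbol f:=(\sqrt{1-t},\sqrt t)^{\mathsf T}$ and draw $\boldsymbol x_i\in\mathbb R^2$ as follows.

| Symbol | Value of $\boldsymbol x_i$ | Probability |
|---|---|---|
| $0$ | $\boldsymbol 0$ | $(1-2\tau)(1-\nu)$ |
| $1$ | $\sqrt s\,\boldsymbol e_1$ | $(1-2\tau)\nu$ |
| $\mathsf R$ | $\mu^{-1/2}\boldsymbol e_1$ | $\tau$ |
| $\mathsf F$ | $\mu^{-1/2}\boldsymbol f$ | $\tau$ |

Then $\boldsymbol P\succ\boldsymbol0$ and $\mathrm{Tr}\,\boldsymbol P\le\lambda$, so the law is in $\mathcal C_\lambda$.

Cut the symbol sequence into cycles, ending each cycle as soon as its last $3q$ symbols read $0^q\mathsf R^q0^q$. The cycles are iid, their length $T$ has finite mean, and each starts with only zeros left in the window.

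During the last $2q$ steps of a cycle, the matrices $\boldsymbol A_i$ are diagonal and fix $\boldsymbol e_2$, and one of them annihilates $\boldsymbol e_1$. Their product is therefore $\boldsymbol e_2\boldsymbol e_2^{\mathsf T}$. Thus the product $\boldsymbol C$ over the whole cycle has range in $\mathbb R\boldsymbol e_2$. Define
$$m(t):=\boldsymbol e_2^{\mathsf T}\boldsymbol C\boldsymbol e_2 .$$
When the product is expanded, each term other than $1$ is a multiple of $t(1-t)^k$ with $k\le T$. So $m$ is a random polynomial with $m(0)=1$, and $|m(t)|\le(2+2\mu)^T$ for complex $|t|\le1$.

**Choice of $t$.** We claim that $\mathbb E\log|m(t)|>0$ for some $t\in(0,1)$. Suppose not, and let $\Omega$ be the open unit disc with $[0,1)$ removed. The square root maps $\Omega$ onto a half-disc, which shows that the harmonic measure of the unit circle from $t\in\Omega$ is at most $\frac4\pi\arctan\sqrt{|t|}\le2\sqrt{|t|}$.

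The subharmonic function $\log|m|$ is at most its boundary average with respect to harmonic measure [18]. Take expectations, which the integrable upper bound $T\log(2+2\mu)$ permits. The slit contributes a nonpositive amount, so
$$\mathbb E\log|m(t)|\le C_1\sqrt{|t|}\quad(t\in\Omega),\qquad C_1:=2\log(2+2\mu)\,\mathbb ET .$$
Let $J(r)$ be the average of $\log|m|$ over the circle $|t|=r<1$. Then $\mathbb EJ(r)\le C_1\sqrt r$, while $J(r)\ge\log|m(0)|=0$ for every cycle.

Now consider the cycles
$$\mathsf F\,0^q\,\xi\,0^q\,\mathsf F\,0^q\mathsf R^q0^q,$$
where $\xi$ belongs to the event in (5). Their total probability is at least $C_2(1-2\tau)^ne^{-(\mathrm{KL}+\eta)n}$, with $C_2>0$ independent of $n$. An isolated $\mathsf F$ acts as $\boldsymbol I-\beta\boldsymbol f\boldsymbol f^{\mathsf T}$, where $\beta:=1-\prod_k(1-\omega_k)>0$. The burst acts as $\mathrm{diag}\{\kappa,1\}$. For these cycles, therefore,
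$$m(t)=(1-\beta t)^2+\kappa\beta^2t(1-t).$$
Factor this as $(1-\alpha_1t)(1-\alpha_2t)$. Jensen's formula gives
$$J(r)=\log_+|r\alpha_1|+\log_+|r\alpha_2|\ge\log\frac{r|\kappa\beta^2-2\beta|}2 .$$
With $r=e^{-(\gamma-2\eta)n}$ and $n$ large, this is at least one. Consequently
$$C_2(1-2\tau)^ne^{-(\mathrm{KL}+\eta)n}\le\mathbb EJ(r)\le C_1e^{-(\gamma/2-\eta)n}$$
for all large $n$, which contradicts (6). Fix a $t$ with $\mathbb E\log|m(t)|>0$.

**Noise and clipping.** Index the cycles by $k\ge1$ and start from $\widetilde{\boldsymbol h}_{-1}=y_0\boldsymbol e_2$. The error at the end of cycle $k$ has the form $y_k\boldsymbol e_2+\boldsymbol r_k$, where $\boldsymbol r_0=\boldsymbol0$ and
$$y_k=m_ky_{k-1}+\boldsymbol e_2^{\mathsf T}\boldsymbol C_k\boldsymbol r_{k-1},\qquad\|\boldsymbol r_k\|\le B_k:=(1+\mu)^{T_k}\sum_{i\in\text{cycle }k}\bar b_i .$$
The variables $T_k+\log_+B_k$ are identically distributed and integrable, so they are $o(k)$ almost surely. The product $|m_1\cdots m_k|$ grows exponentially almost surely. Hence
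$$\Big|\frac{y_k}{m_1\cdots m_k}-y_0\Big|\le\Xi:=\sum_{l\ge2}\frac{(1+\mu)^{T_l}B_{l-1}}{|m_1\cdots m_l|}<\infty,$$
and $\Xi$ does not depend on $y_0$.

On the event $\{\Xi<y_0\}$, the errors at the ends of cycles grow exponentially. So do the intermediate errors, because for $i$ in cycle $k$ we have $\|y_k\boldsymbol e_2+\boldsymbol r_k\|\le(1+\mu)^{T_k}\|\widetilde{\boldsymbol h}_i\|+B_k$ and $i/k\to\mathbb ET$. Letting $y_0\to\infty$ proves the following.

**Lemma 1** *(A divergent example) If* (4) *holds, there is a law in $\mathcal C_\lambda$ with four atoms in $\mathbb R^2$ for which the H-APSM* (2) *is divergent, for every $\rho\ge0$ and every noise allowed in* (1).

We next determine what it takes for (4) to fail for all $s,\theta,\nu$. Choose $\nu=\min\{\theta,\lambda\}$ and note that $\mathrm{KL}(\theta\|\lambda)\le\theta L$ when $\theta\ge\lambda$. Failure of (4) then gives, for all $s,\theta\in(0,1)$,
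$$\mathbb E\log|1-sW_\theta|\le\begin{cases}0,&\theta\le\lambda,\\2\theta L,&\theta>\lambda.\end{cases}\tag{7}$$
For all but finitely many $s$, the left side is $\theta\log|p(s)|+o(\theta)$ as $\theta\to0$. Thus $|p|\le1$ on $[0,1]$, and Markov's inequality yields $\mu\le2q^2$.

To bound $N$, use
$$\int_0^1\log|1-sw|\,ds=\Big(1-\frac1w\Big)\log|w-1|-1\ge\log_+w-2,$$
with the values at $w=0,1$ defined by continuity. Integrating (7) at $\theta=1/(2L)$ gives $\mathbb E\log_+W_\theta\le3$. For this $\theta$,
$$\mathbb E\log_+W_\theta\le4\quad\Longrightarrow\quad N\le4e^9L.\tag{8}$$
Indeed, the hypothesis implies $\mathbb P(W_\theta\le e^8)\ge1/2$, so that
$$e^{-2}\le\mathbb E\exp(-e^{-8}W_\theta)=\prod_k\big[1-\theta\big(1-\exp(-e^{-8}a_k)\big)\big]\le\exp(-\theta e^{-9}N).$$

It remains to show that $p$ behaves like a polynomial of degree $O(N+1)$, however large $q$ is. Write $p=p_{\rm a}p_{\rm b}$, where $p_{\rm a}$ contains the factors with $a_k>1/2$. Then $\deg p_{\rm a}\le2N$. Also $p_{\rm b}\ge e^{-2N}$ on $[0,1]$, and the coefficient of $s^j$ in $p_{\rm b}$ is at most $N^j/j!$ in magnitude. The truncation $\hat p_{\rm b}$ at degree $\lceil5N\rceil$ therefore satisfies
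$$|p_{\rm b}-\hat p_{\rm b}|\le e^{-5N}\sum_j\frac{(eN)^j}{j!}\le e^{-2N}\le p_{\rm b}\quad\text{on }[0,1].$$
So $p_{\rm a}\hat p_{\rm b}$ is bounded by $2$ in magnitude on $[0,1]$, has degree at most $7N+1$, and has derivative $-\mu$ at zero. Markov's inequality gives $\mu\le4(7N+1)^2$.

Finally, $|p_{\rm a}|\le e^{2N}$ on $[0,1]$, so Chebyshev's inequality gives $G\le6^{2N}e^{2N}e^N\le e^{7N}$. We have obtained the following.

**Theorem 1** *(Necessary conditions) Under model* (1)*, the H-APSM is divergent for some planar four-atom law in $\mathcal C_\lambda$ unless all of the following hold:*
$$\max_{[0,1]}|p|\le1,\qquad N\le4e^9L,\qquad G\le e^{7N},\qquad\mu\le\min\{2q^2,\,4(7N+1)^2\}.$$

### 3.2. Mean Stability

Divergence of sample paths does not exclude a bounded mean, since signs may cancel. We now show that a logarithmic restriction on $N$ is needed for the mean as well, even for white regressors of constant norm.

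Let $\rho=0$ and $M\ge2$, and let $\boldsymbol x_i$ be uniform on $\{\pm\sqrt s\,\boldsymbol e_1,\dots,\pm\sqrt s\,\boldsymbol e_M\}$, so that $\boldsymbol P=(s/M)\boldsymbol I$. The noise has zero mean given the regressors. Hence $\mathbb E\widetilde{\boldsymbol h}_{n-1}=g_n(s)\widetilde{\boldsymbol h}_{-1}$, where
$$g_n(s):=\mathbb E\prod_{i=0}^{n-1}\Big(1-s\sum_ka_k\xi_{i-k}\Big).$$
Here the $\xi_i$ are iid Bernoulli($1/M$) for $i\ge0$ and zero for $i<0$.

Suppose that $\sup_n|g_n(s)|<\infty$ for every $s\in(0,1)$. Then a single bound $B$ holds on a set of measure at least $1/2$, and Remez's inequality gives $g_n(-1)\le16^nB$. On the other hand, changing measure to Bernoulli($\theta$) and applying Jensen's inequality gives
$$\log g_n(-1)\ge(n-q)\,\mathbb E\log(1+W_\theta)-n\,\mathrm{KL}(\theta\|1/M).$$
At $\theta=1/(2\log(eM))$, the relative entropy is at most $1/2+\log2$. Letting $n\to\infty$, we find $\mathbb E\log(1+W_\theta)\le1/2+\log32<4$. Thus (8) applies with $\lambda=1/M$, which proves the next result.

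**Theorem 2** *(Mean instability) Under model* (1)*, let $\rho=0$, $M\ge2$ and $N>4e^9\log(eM)$. There are white iid regressors of constant norm in $\mathbb R^M$ for which $\mathbb E\widetilde{\boldsymbol h}_i$ is unbounded whenever $\widetilde{\boldsymbol h}_{-1}\ne\boldsymbol0$.*

**Remark 1** *For equal weights, $N=\min\{\mu,q\}$. For large $M$, Theorem 2 therefore covers step-sizes far below $2M$, where $\boldsymbol I-\mu\boldsymbol P$ is stable. If all the weight is put on the newest hyperslab, the mean is exactly $(\boldsymbol I-\mu\boldsymbol P)^{i+1}\widetilde{\boldsymbol h}_{-1}$ and converges at those step-sizes. Beyond $\mu=2$, then, the weights do affect mean stability. Recursion* (10) *of* [5] *misses this because it treats the window as independent of the current error.*

### 3.3. Mean-Square Stability

For the converse, it is enough to show that
$$\mathbb E\|\boldsymbol A_i\cdots\boldsymbol A_0\|^2\ \text{ decays exponentially}\tag{9}$$
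when $\{\boldsymbol x_j\}_{j\in\mathbb Z}$ is a two-sided iid sequence. Indeed, the start-up convention changes only the first $q-1$ factors, which are bounded, and (3) gives
$$\|\widetilde{\boldsymbol h}_i\|_{L^2}\le\|\boldsymbol A_i\cdots\boldsymbol A_0\|_{L^2}\|\widetilde{\boldsymbol h}_{-1}\|+\sum_{n=0}^i\|\boldsymbol A_i\cdots\boldsymbol A_{n+1}\|_{L^2}\|\bar b_n\|_{L^2}.$$
We thus fix a law in $\mathcal C_\lambda$ and study $\boldsymbol z_i=\boldsymbol A_i\boldsymbol z_{i-1}$ with $\boldsymbol z_{-1}$ deterministic. It satisfies
$$\|\boldsymbol z_i\|^2\le\|\boldsymbol z_{i-1}\|^2-(2-\|\boldsymbol Y_i\|)\,\boldsymbol z_{i-1}^{\mathsf T}\boldsymbol Y_i\boldsymbol z_{i-1}.\tag{10}$$

The range $\mu<2$ is classical. By (10), each factor has norm at most one. A product of $M$ consecutive factors has norm below one whenever the regressors entering it with positive weight span $\mathbb R^M$. This has positive probability, and such products are independent when separated by $q$ steps, so (9) follows.

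For larger step-sizes, we use the weakness of interactions between distinct regressors. Call $\boldsymbol w=\boldsymbol X_{j_1}\cdots\boldsymbol X_{j_{n-1}}\boldsymbol x_{j_n}$ a *word*, with support $S=\{j_1,\dots,j_n\}$. Indices may repeat. If $\boldsymbol z$ is independent of $\{\boldsymbol x_j\}_{j\in S}$, then
$$\mathbb E(\boldsymbol w^{\mathsf T}\boldsymbol z)^2\le\lambda^{|S|-1}\,\mathbb E\boldsymbol z^{\mathsf T}\boldsymbol P\boldsymbol z,\qquad\mathbb E\,\mathrm{Tr}(\boldsymbol X_{j_1}\cdots\boldsymbol X_{j_n})\le\lambda^{(|S|-1)/2}.\tag{11}$$
To see this, write $\boldsymbol w^{\mathsf T}\boldsymbol z=(\boldsymbol z^{\mathsf T}\boldsymbol x_{j_1})\prod_k\boldsymbol x_{j_k}^{\mathsf T}\boldsymbol x_{j_{k+1}}$ and square. Bound by one each factor in which $j_{k+1}$ has occurred before. Then integrate the regressors in reverse order of first occurrence; each remaining factor of the product contributes at most $\lambda$. The same argument and the Cauchy–Schwarz inequality give the trace bound.

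**General weights.** Assume that, for some $\delta\in(0,1]$ and a small absolute constant $c_0$,
$$p(s)^2\le1-\delta s\ \text{ on }[0,1],\qquad qG^7\sqrt\lambda\le c_0\delta.\tag{12}$$
Put $\eta_i^2:=\mathbb E\boldsymbol z_i^{\mathsf T}\boldsymbol P\boldsymbol z_i$ and $r:=1+1/q$. Let $H_k:=\prod_{l=0}^kr^2(1+a_l)$ for $0\le k<q$, and $H_k:=1$ for $k<0$. Then $1\le H_k\le e^2G$. We show by induction on $i\ge-1$ that every word with $\min S>i-q$ satisfies
$$\|\boldsymbol w^{\mathsf T}\boldsymbol z_i\|_{L^2}\le\lambda^{(|S|-1)/2}\,\eta_i\prod_{j\in S}H_{i-j}.\tag{13}$$

If $i=-1$ or $i<\min S$, this follows from (11). Assume (13) at time $i-1$. Applying it to single regressors and using (12), we get
$$|\eta_i-\eta_{i-1}|\le\sqrt\lambda\,\|\boldsymbol z_i-\boldsymbol z_{i-1}\|_{L^2}\le e^2\mu G\sqrt\lambda\,\eta_{i-1}\le\frac{\eta_{i-1}}{2q}.$$
In particular, $\eta_{i-1}/r\le\eta_i\le r\eta_{i-1}$. Next,
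$$\boldsymbol w^{\mathsf T}\boldsymbol z_i=\boldsymbol w^{\mathsf T}\boldsymbol z_{i-1}-\sum_{l\in\mathcal J_i}a_{i-l}(\boldsymbol X_l\boldsymbol w)^{\mathsf T}\boldsymbol z_{i-1},$$
where $\boldsymbol X_l\boldsymbol w$ is a word with support $S\cup\{l\}$. So $\|\boldsymbol w^{\mathsf T}\boldsymbol z_i\|_{L^2}$ is at most the bound (13) at time $i-1$, multiplied by
$$1+\sum_{j\in S\cap\mathcal J_i}a_{i-j}+e^2\mu G\sqrt\lambda\le r\prod_{j\in S\cap\mathcal J_i}(1+a_{i-j}).$$
When $i\ge\min S$, the set $S\cap\mathcal J_i$ is nonempty, so the factor $r^2$ in the definition of $H_k$ absorbs both factors $r$. This completes the induction. It also shows that $\eta_i$ changes by a factor of at most $e$ over $q$ steps.

Let $s_j:=\|\boldsymbol x_j\|^2$ and $y_j(i):=\boldsymbol x_j^{\mathsf T}\boldsymbol z_{i-1}$. For distinct $j,l\in\mathcal J_i$, (13) gives
$$\|y_j(i)\|_{L^2}=O(G\eta_{i-1}),\qquad\|(\boldsymbol x_j^{\mathsf T}\boldsymbol x_l)y_l(i)\|_{L^2}=O(G^2\sqrt\lambda\,\eta_{i-1}).\tag{14}$$
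The exact energy relation is
$$\|\boldsymbol z_i\|^2-\|\boldsymbol z_{i-1}\|^2=\sum_{j\in\mathcal J_i}\phi_j(i)+\Delta(i),$$
where
$$\phi_j(i):=(a_{i-j}^2s_j-2a_{i-j})\,y_j(i)^2,\qquad\Delta(i):=\sum_{j\ne l}a_{i-j}a_{i-l}\,y_j(i)(\boldsymbol x_j^{\mathsf T}\boldsymbol x_l)y_l(i).$$
By (14), $\mathbb E|\Delta(i)|=O(G^5\sqrt\lambda\,\eta_{i-1}^2)$.

Individual terms $\phi_j(i)$ can be positive, so we sum them over the lifetime of a regressor $j\ge0$. We have
$$y_j(i+1)=(1-a_{i-j}s_j)y_j(i)-\sum_{l\in\mathcal J_i\setminus\{j\}}a_{i-l}(\boldsymbol x_j^{\mathsf T}\boldsymbol x_l)y_l(i).$$
With $p_k(s):=\prod_{l<k}(1-a_ls)$, iteration and (14) give, for $k<q$,
$$\|y_j(j+k)-p_k(s_j)y_j(j)\|_{L^2}=O(qG^4\sqrt\lambda\,\eta_{j-1}).$$
For $s\in(0,1]$, telescoping gives
$$\sum_k(a_k^2s-2a_k)p_k(s)^2=\frac{p(s)^2-1}s\le-\delta.$$
Moreover, $y_j(j)=0$ if $s_j=0$, $\mathbb Ey_j(j)^2=\eta_{j-1}^2$, and $\sum_k(a_k^2+2a_k)\le G^2$. It follows that
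$$\sum_{k<q}\mathbb E\phi_j(j+k)\le\big(-\delta+O(qG^7\sqrt\lambda)\big)\eta_{j-1}^2 .$$

Now define
$$V_i:=\mathbb E\|\boldsymbol z_i\|^2+\sum_{j\in\mathcal J_i}\ \sum_{n=i+1}^{j+q-1}\mathbb E\phi_j(n).$$
The double sum is $O(qG^4\eta_i^2)=O(qG^4\lambda)\,\mathbb E\|\boldsymbol z_i\|^2$. For small $c_0$, therefore, $V_i$ lies between $\frac12\mathbb E\|\boldsymbol z_i\|^2$ and $\frac32\mathbb E\|\boldsymbol z_i\|^2$, and
$$V_i-V_{i-1}=\mathbb E\Delta(i)+\sum_{k<q}\mathbb E\phi_i(i+k)\le-\frac\delta2\eta_{i-1}^2\le-\frac{\delta\lambda_{\min}(\boldsymbol P)}3V_{i-1}.$$
This proves (9) under (12).

**Equal weights.** Condition (12) limits the window length, so long windows need a separate argument. Let $\omega_k=1/q$ and $\ell:=\log(1/\lambda)$. Assume that, for a small absolute constant $c_1\le1/16$,
$$1\le\mu\le c_1\min\{q,\ell\}.\tag{15}$$
Divide time into blocks $I_b:=\{bq,\dots,bq+q-1\}$ and define
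$$\boldsymbol S_b:=\sum_{j\in I_b}\boldsymbol X_j,\qquad\chi_b:=\mathbf 1\Big\{\|\boldsymbol S_b\|>\frac q{2\mu}\Big\},\qquad K_b:=\exp(2\mu\chi_b\|\boldsymbol S_b\|).$$
For $i\in I_b$, we have $\boldsymbol Y_i\preceq(\mu/q)(\boldsymbol S_{b-1}+\boldsymbol S_b)$ and $\|\boldsymbol A_i\|\le\max\{1,\|\boldsymbol Y_i\|-1\}$. Hence any product of consecutive factors within $I_b$ has squared norm at most $K_{b-1}K_b$.

We first show that blocks with $\chi_b=1$ are rare, even given one regressor. Fix $j\in I_b$ and let $U$ be Binomial($q-1,\sqrt\lambda$). Expanding the trace and using (11) gives $\mathbb E\|\boldsymbol S_b-\boldsymbol X_j\|^n\le\lambda^{-1/2}\mathbb EU^n$ for every $n\ge1$. Summing the exponential series, we obtain
$$\mathbb E\big[e^{\ell\|\boldsymbol S_b\|/2}\mid\boldsymbol x_j\big]\le e^\ell2^q.$$
Since $4\mu\le\ell/4$ and $\ell q/\mu\ge\max\{q,\ell\}/c_1$,
$$\mathbb E[\chi_bK_b^2\mid\boldsymbol x_j]\le e^\ell2^qe^{-\ell q/(8\mu)}\le\vartheta:=e^{-(1/(8c_1)-2)q}.\tag{16}$$
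In particular, $\mathbb E[K_b\mid\boldsymbol x_j]\le2$.

For $b\ge0$, put
$$\boldsymbol\zeta_b:=\boldsymbol z_{bq+q-1},\qquad D_b:=\sum_{i\in I_b}\boldsymbol z_{i-1}^{\mathsf T}\boldsymbol Y_i\boldsymbol z_{i-1},\qquad Z_b:=D_b+\boldsymbol\zeta_b^{\mathsf T}\boldsymbol P\boldsymbol\zeta_b,$$
with $\boldsymbol\zeta_{-1}:=\boldsymbol z_{-1}$. As $\|\boldsymbol Y_i\|\le q$, any two iterates from $\boldsymbol\zeta_{b-1}$ to $\boldsymbol\zeta_b$ are within squared distance $q^2D_b$. As $\boldsymbol Y_j\succeq\boldsymbol X_j/q$, we also have $\sum_{j\in I_b}(\boldsymbol x_j^{\mathsf T}\boldsymbol z_{j-1})^2\le qD_b$. Thus, for $\boldsymbol\zeta\in\{\boldsymbol\zeta_{b-1},\boldsymbol\zeta_b\}$,
$$\boldsymbol\zeta^{\mathsf T}\boldsymbol S_b\boldsymbol\zeta\le4q^3D_b,\qquad Z_b\le3q^2D_b+2\boldsymbol\zeta_{b-1}^{\mathsf T}\boldsymbol P\boldsymbol\zeta_{b-1}.\tag{17}$$
The matrix $\boldsymbol S_b$ has mean $q\boldsymbol P$ and is independent of $\boldsymbol\zeta_{b-1}$. So (17) gives $\mathbb EZ_b\le11q^2\,\mathbb ED_b$.

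For a bound in the other direction, let $b\ge1$, $\boldsymbol\zeta=\boldsymbol\zeta_{b-1}$ and $F:=\boldsymbol\zeta^{\mathsf T}(\boldsymbol S_{b-1}+\boldsymbol S_b)\boldsymbol\zeta$. Within $I_b$,
$$\boldsymbol z_i-\boldsymbol\zeta=\boldsymbol A_i(\boldsymbol z_{i-1}-\boldsymbol\zeta)-\boldsymbol Y_i\boldsymbol\zeta,\qquad\|\boldsymbol Y_i\boldsymbol\zeta\|^2\le qF.$$
Hence $\|\boldsymbol z_i-\boldsymbol\zeta\|^2\le q^3K_{b-1}K_bF$ and $D_b\le4q^5K_{b-1}K_bF$. With (17), this yields
$$Z_b\le50q^{10}K_{b-1}K_b\big(Z_{b-1}+\boldsymbol\zeta_{b-1}^{\mathsf T}\boldsymbol S_b\boldsymbol\zeta_{b-1}\big).$$

Set $Q:=200q^{11}$ and $w_b:=\mathbb E[\chi_bK_bZ_b]$. Condition on the earlier blocks, apply (16) to each summand of $\boldsymbol S_b$, and use $K_{b-1}\le1+\chi_{b-1}K_{b-1}$. The last display then gives
$$w_b\le Q\vartheta(\mathbb EZ_{b-1}+w_{b-1}),\qquad\mathbb E[\chi_{b-1}Z_b]\le Qw_{b-1}.\tag{18}$$
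Since $\|\boldsymbol Y_i\|\le1+q(\chi_{b-1}+\chi_b)$ on $I_b$, summing (10) over the block gives
$$\mathbb E\|\boldsymbol\zeta_b\|^2\le\mathbb E\|\boldsymbol\zeta_{b-1}\|^2-\mathbb EZ_b/Q+qQw_{b-1}+qw_b.\tag{19}$$
Choose $c_1$ so small that $6qQ^3\vartheta\le1$ for every $q\ge1$. By (18) and (19), the quantity $V'_b:=\mathbb E\|\boldsymbol\zeta_b\|^2+\mathbb EZ_b/Q+2qQw_b$ satisfies
$$V'_b\le V'_{b-1}-\frac{\mathbb EZ_{b-1}}{2Q}-\frac{qQ}2w_{b-1}.$$
Because $Z_b\ge\lambda_{\min}(\boldsymbol P)\|\boldsymbol\zeta_b\|^2$, the sequence $V'_b$ decays geometrically, and (9) follows. The next theorem collects the three cases.

**Theorem 3** *(Sufficient conditions) Under model* (1)*, property* (9) *holds and the H-APSM is mean-square stable, for every law in $\mathcal C_\lambda$ and every $\rho\ge0$, in each of the following cases:*

1. *$\mu<2$;*
2. *condition* (12) *holds;*
3. *the weights are equal and* (15) *holds.*

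### 3.4. Step-Size Limits

Let $\Lambda:=\min\{q,L\}$, and first take equal weights. The condition $|p(1)|\le1$ means $a_k\le2$, which implies $N\ge\mu/2$. By Theorem 1, a divergent law exists unless $\mu\le\min\{2q,8e^9L\}$. Conversely, let $\mu\le c_1\Lambda/2$. Either $\mu<2$, or else $L\ge2$, $\ell\ge L/2$ and (15) holds. Theorem 3 applies in both cases.

For arbitrary weights, Theorem 1 gives a divergent law unless $\mu=O(\Lambda^2)$. To attain this order, use only the latest $n\le q$ hyperslabs, with
$$a_{k-1}=\csc^2\frac{k\pi}{2n+1}\quad(1\le k\le n),\qquad\mu=\sum_ka_k=\frac{2n(n+1)}3.\tag{20}$$
For $s=\sin^2\alpha$ with $0<\alpha\le\pi/2$, the classical product formula gives
$$p(s)=\frac{\sin(2n+1)\alpha}{(2n+1)\sin\alpha}=\frac1{2n+1}\sum_{k=-n}^ne^{2\mathrm ik\alpha}.$$
Pairing consecutive terms of the sum, we find
$$|p(s)|\le\frac{1+2n\cos\alpha}{2n+1}\le\frac{1+2\sqrt{1-s}}3\le1-\frac s3.$$
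Chebyshev's inequality gives $G\le6^n$. Hence (12) holds, with window length $n$ and $\delta=1/3$, whenever $1\le n\le c_2L$ for a small absolute constant $c_2\le1$.

Take $n=\min\{q,\lfloor c_2L\rfloor\}$. If $n\ge1$, the step-size in (20) is at least $c_2^2\Lambda^2/3$. Smaller step-sizes with the same weights are also covered, because multiplying $\mu$ by $\tau<1$ has the same effect on $\boldsymbol A_i$ as multiplying every $\boldsymbol x_j$ by $\sqrt\tau$, which preserves $\mathcal C_\lambda$. If $n=0$, then $c_2^2\Lambda^2/3<2$ and case 1 of Theorem 3 suffices. This establishes our main result.

**Theorem 4** *(Step-size limits) There are absolute constants $c,C>0$ such that the following holds for the H-APSM* (2) *under model* (1)*, for all $q\ge1$, $\lambda\in(0,1)$, $\rho\ge0$ and $\varepsilon>0$. Put $\Lambda=\min\{q,\log(e/\lambda)\}$.*

1. *With equal weights, the filter is mean-square stable for every law in $\mathcal C_\lambda$ if $\mu\le c\Lambda$. It is divergent for some law in $\mathcal C_\lambda$ if $\mu>C\Lambda$.*
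2. *There are weights, depending only on $q$ and $\lambda$, for which the filter is mean-square stable for every law in $\mathcal C_\lambda$ and every $\mu\le c\Lambda^2$.*
3. *If $\mu>C\Lambda^2$, then for every choice of fixed weights the filter is divergent for some law in $\mathcal C_\lambda$.*

**Remark 2** *Once the window holds about $\log(e/\lambda)$ hyperslabs, further reuse enlarges the guaranteed range by at most a constant factor. With fresh windows, the range keeps growing linearly until $q$ is of order $1/\lambda$.*

## 4. EXAMPLES

The constants above were not optimized. We give two settings in which the same criteria yield much more precise numbers.

First, take $\lambda=1/256$ and equal weights. The mean analysis of [5] allows $\mu<512$, and the bound for fresh windows tends to $512$ as $q\to\infty$. Let $\mu=22$, $\theta=1/6$ and $\nu=\lambda$. Then
$$\log(\mu\theta-1)=\log(8/3)>0.98,\qquad2\,\mathrm{KL}(\theta\|\nu)<0.96.$$
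As $q\to\infty$, $W_\theta\to\mu\theta$ in probability. The average of $\log|1-sw|$ over $s\in(s_0,1)$ is continuous in $w\in[0,\mu]$. Choosing $s_0$ close to one, we see that for every large $q$, (4) holds for some $s$. By Lemma 1, the step-size $22$ already admits a divergent law for every sufficiently long window.

Second, fix $q$ and let $\lambda\to0$. If $|p|<1$ on $(0,1]$, then $(1-p(s)^2)/s$ is bounded below by a positive number, so (12) holds for small $\lambda$. For equal weights this covers every $\mu<2q$. It also covers the damped Chebyshev polynomial [14]
$$p(s)=\mathcal T_q(w-2s)/\mathcal T_q(w),\qquad w>1,$$
where $\mathcal T_q$ is the Chebyshev polynomial of the first kind. The roots of $p$ are positive, so it defines valid weights, and $\mu=-p'(0)\to2q^2$ as $w\to1$. In view of Theorem 1, the supremum of the step-sizes that are stable throughout $\mathcal C_\lambda$ tends to exactly $2q$ for equal weights, and to exactly $2q^2$ for the best weights. For $q=4$, the longest window simulated in [5], these limits are $8$ and $32$.

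## 5. CONCLUDING REMARKS

We have found the order of the largest fixed step-size that a bound on $\lambda_{\max}(\boldsymbol P)$ can guarantee for the H-APSM with iid regressors. The range $\mu<2$ can be extended, and suitable weights square the order of the extension. However, no fixed weighting takes it beyond order $\log^2(e/\lambda)$. These are worst-case statements: particular inputs may tolerate more, and the growth in our examples may be slow. Tapped-delay-line regressors and data-dependent step-sizes or weights, including extrapolation, are outside the present analysis.
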